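\documentclass{article}
\usepackage{geometry,amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\eqd}{\overset{\mathrm{law}}{=}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem*{claim*}{Claim}
\newtheorem*{remark*}{Remark}

\title{A sharp sparsity threshold for trajectory collapse\\ in random deep ReLU networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\sloppy
\maketitle

\begin{abstract}
This paper asks when a random deep ReLU network keeps the points of a trajectory apart. Dense networks do not: however long the trajectory becomes, the angle between any two of its points vanishes with depth. We prove that sparsity alone can prevent this collapse, and we determine exactly when it does. For iid symmetric weights and mean fan-in $c>2$ there is an explicit threshold $c_*$. If $c\ge c_*$, wide networks collapse. If $c<c_*$, they preserve distances up to a factor independent of depth. Their output also approximates any given continuous function, up to scale, with a probability that does not decay with depth; at width $k$ this holds up to depth $(\log k)^\gamma$ for every $\gamma<3$. The threshold is about $4.15$ for sparse-Gaussian networks, about $3.08$ for sparse-uniform networks, and $2$ for binary weights, although all three have the same growth in length at equal variance.
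\end{abstract}

\section{Introduction}

An influential way to study the \textit{expressivity} of a deep network is to draw its weights at random and follow a curve of inputs through the layers (\cite{poole,raghu}). Price and Tanner \cite{pt} extended the exponential lower bound of \cite{raghu} on the expected length of such a trajectory to sparse ReLU networks with Gaussian, uniform and discrete weights. Their simulations suggested that the growth is universal, in that it depends only on the variance and the sparsity. On this view, any loss of connections can be made up by larger weights, and the shape of the weight distribution does not matter.

In a ReLU network, however, length can be changed at will by rescaling, and at the standard scale it does not grow (\cite{hjr}). The scale-free question is whether the network can still tell the points of the trajectory apart. For dense networks the answer is no. The angle between any two inputs tends to zero, a phenomenon known as \textit{depth degeneracy} (\cite{hdr,jn,mp}). Known ways to avoid it change the model, for example by adding residual connections (\cite{hy}), making the activation nearly linear as depth grows (\cite{lnr}), or replacing ReLU by an activation such as tanh at criticality (\cite{cpv}).

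We show that the plain ReLU network with iid sparse weights has a second phase, in which there is no depth degeneracy. In this phase a few paths carry signals so much larger than their surroundings that they cross the whole network almost unchanged. The network thus grows its own skip connections. Whether it does so is decided by an entropy of the weight distribution, and the variance plays no part.

\textbf{Contributions:}
\begin{enumerate}
\item We find the exact fan-in at which wide sparse ReLU networks pass from preserving distances at every depth to collapsing, and we settle the critical case (Theorem \ref{thm:main}).
\item Below the threshold, we prove a universal approximation property for the untrained network, with a probability bounded below uniformly in depth. At finite width $k$ it holds almost up to depth $(\log k)^3$, far beyond the depth $O(\log k)$ at which the ancestors of a neuron stop forming a tree.
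\item We confirm the universality suggested in \cite{pt} for length, at fixed fan-in and large width, and show that it fails for distances and for the functions computed (Corollaries \ref{cor:gauss} - \ref{cor:discrete}).
\end{enumerate}

\subsection{Notation}\label{sec:notation}

For an input $x\in\R^{n_0}$ let $\bar x=(x,1)$, and let $\phi(y)=\max(y,0)$. All layers have width $k$, and
\[
h^{(0)}_i(x)=g_i^\top\bar x,\qquad z^{(d)}=\phi(h^{(d-1)}),\qquad h^{(d)}=W^{(d)}z^{(d)}\quad(d\ge1).
\]
The $g_i$ are independent standard Gaussian vectors. Thus the input layer is dense and has biases, while later layers have zero bias. For a neuron $v$ we write $h_v$ for its pre-activation and $z_v=\phi(h_v)$ for its output.

\begin{definition}
In a \textbf{random sparse network with fan-in $c$}, the entries of the matrices $W^{(d)}$ are independent of each other and of the $g_i$, with law $\alpha\mathcal P+(1-\alpha)\delta_0$, where $\alpha=c/k$. The distribution $\mathcal P$ is even, has no atom at $0$, and has a finite third moment. We write $w$ for a sample from $\mathcal P$ and $\sigma_w^2$ for its variance.
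\end{definition}

A trajectory is a Lipschitz curve $x(t)$, $t\in[0,1]$, and $l(x(t))$ is its arc length. We define the normalised layer and the distance that it induces by
\[
\hat h^{(d)}=\frac{h^{(d)}}{\sqrt k\,(c\sigma_w^2/2)^{d/2}},\qquad
D_d(x,x')=\lim_{k\to\infty}\|\hat h^{(d)}(x)-\hat h^{(d)}(x')\|.
\]
The limit exists in probability and is deterministic (Lemma \ref{lem:tree}).

\begin{definition}\label{def:collapse}
The network \textbf{collapses} if, for all inputs $x,x'$,
\[
\lim_{d\to\infty}D_d(x,x')=\big|\|\bar x\|-\|\bar x'\|\big|
\qquad\text{and}\qquad
\lim_{d\to\infty}\lim_{k\to\infty}\P\big(h_1^{(d)}(x)\,h_1^{(d)}(x')<0\big)=0.
\]
\end{definition}

In particular, a collapsing network shrinks every trajectory on a centred sphere to a point.

\begin{definition}
The network \textbf{preserves distances} if there is $\kappa>0$ such that
\[
\kappa\|x-x'\|\le D_d(x,x')\le\|x-x'\|
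\]
for all depths $d$ and all $x,x'$ in the unit ball.
\end{definition}

\begin{definition}\label{def:expressive}
The network \textbf{stays expressive} if the following holds. Let $\mathcal X\subset\R^{n_0}$ be compact, $\mu$ a probability measure on $\mathcal X$, and $F:\mathcal X\to\R^{n_1}$ continuous. Let $\varepsilon>0$ and $\gamma<3$. Then there are $\kappa>0$ and $k_0$ such that, for all $k\ge k_0$ and $1\le d\le(\log k)^\gamma$, with probability at least $\kappa$ there is a scale $A>0$ for which
\[
\mu\Big\{x:\ \max_{i\le n_1}\big|A^{-1}h_i^{(d)}(x)-F_i(x)\big|>\varepsilon\Big\}\le\varepsilon .
\]
\end{definition}

Such a network realises any given labelling of a finite dataset with a probability that does not decay with depth. In the same sense, it bends any injective trajectory into any prescribed shape. A collapsing network fails to do this even for two points. None of these three properties is affected by rescaling $\mathcal P$.

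Finally, $y_\pm=\max(\pm y,0)$, and $\E[Y;\mathcal E]$ means $\E[Y\mathbf 1_{\mathcal E}]$. The letter $C$ denotes positive constants which may change from line to line and never depend on width or depth.

\section{Trajectory Collapse in Random Sparse Networks}

The behaviour of wide dense networks is summarised by the following known result.

\begin{theorem}[\cite{hdr}, {\cite[Theorem A]{mp}}]
Consider the infinite-width limit of a dense Gaussian ReLU network with zero biases, normalised to preserve norms. As $d\to\infty$, the angle between the images of two non-parallel inputs is asymptotic to $3\pi/d$, and the best lower Lipschitz constant of the network is asymptotic to $3\pi/(2d)$.
\end{theorem}

For sparse-Gaussian networks, the bound of \cite{pt} gives a growth in length of at least $\alpha\sigma_w\sqrt{k/2\pi}$ per layer, which can only weaken as connections are removed. One might therefore expect sparse networks to be at least as degenerate as dense ones. In fact, removing enough connections cures the degeneracy.

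\begin{corollary}[\textbf{Sparse-Gaussian networks}]\label{cor:gauss}
Let $\mathcal P=\mathcal N(0,\sigma_w^2)$, and let $\gamma_{\mathrm E}$ be Euler's constant. If
\[
2<c<e^{2-\gamma_{\mathrm E}}\approx4.149,
\]
the network preserves distances and stays expressive. If $c\ge e^{2-\gamma_{\mathrm E}}$, it collapses.
\end{corollary}

Uniform weights, which the simulations of \cite{pt} could not distinguish from Gaussian ones, have a different threshold.

\begin{corollary}[\textbf{Sparse-uniform networks}]\label{cor:unif}
Let $\mathcal P=\mathcal U(-C_w,C_w)$. If $2<c<6e^{-2/3}\approx3.081$, the network preserves distances and stays expressive. If $c\ge6e^{-2/3}$, it collapses.
\end{corollary}

At fan-in $4$, then, Gaussian and uniform networks of equal variance lie in opposite phases. For quantised weights the threshold depends on the levels used.

\begin{corollary}[\textbf{Sparse-discrete networks}]\label{cor:discrete}
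Let $\mathcal P$ be uniform on a finite symmetric set $\mathcal W\not\ni0$, and put $\pi_w=w^2/\sum_{w'\in\mathcal W}w'^2$. A network with fan-in $c>2$ preserves distances and stays expressive if
\[
c<2|\mathcal W|\prod_{w\in\mathcal W}\pi_w^{\pi_w},
\]
and collapses otherwise. Binary weights collapse for every $c>2$, while suitable sets $\mathcal W$ have arbitrarily large thresholds.
\end{corollary}

All three are instances of our main result.

\begin{theorem}[\textbf{The collapse threshold of random sparse networks}]\label{thm:main}
Consider a random sparse network with fan-in $c>2$, and let
\[
c_*=2\exp\left(\E\left[\frac{w^2}{\sigma_w^2}\log\frac{w^2}{\sigma_w^2}\right]\right).
\]
\begin{enumerate}
\item[(i)] For every trajectory and every depth, $\lim_{k\to\infty}\E[l(\hat h^{(d)}(x(t)))]=l(x(t))$.
\item[(ii)] If $c\ge c_*$, the network collapses.
\item[(iii)] If $c<c_*$, the network preserves distances, with $\kappa$ depending only on $c$ and $\mathcal P$.
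\item[(iv)] If $c<c_*$, the network stays expressive.
\end{enumerate}
\end{theorem}

\begin{remark*}
Part (i) is elementary and is included for contrast. It identifies the growth factor as $\sigma_w\sqrt{\alpha k/2}$ in both phases, with the dependence on $\sqrt\alpha$ observed in \cite{pt}. For $c\le2$, Lemmas \ref{lem:tree} and \ref{lem:gates} show that a given neuron vanishes at a given input with probability tending to one as $k\to\infty$ and then $d\to\infty$. Hence the network stays expressive if and only if $2<c<c_*$.
\end{remark*}

The proof builds on several earlier ideas. At a single input, the symmetry of the weights turns the ReLU gates into fair coins (\cite{hn}; see also \cite{pt}). A sparse network is then a sum over paths, like a directed polymer with signed weights. The number $c_*$ is the classical freezing point of such sums (\cite{biggins,cd,des}). Our estimates use the barrier method for branching random walks (see \cite{aidekon}) and the finite-population correction to their speed (\cite{bd,bg,bbs}). Non-Gaussian limits dominated by a few large contributions are also known for networks of fixed depth with heavy-tailed or dependent weights (\cite{bff,lee}).

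What is new is the joint behaviour at several inputs and unbounded depth. Here the gates are no longer independent coins, and the nonlinearity has to be controlled in every layer.

\section{Proof of Theorem \ref{thm:main}}

The proof has four stages, one for each part: i) we pass to a recursion on a tree; ii) we show that a segment which did not collapse would have to stay nearly straight, which a central limit theorem rules out; iii) we count paths which dominate all their competitors; and iv) we construct such paths in a typical network of finite width. The supporting lemmas are proved in Appendices \ref{app:A} and \ref{app:B}.

\begin{proof}
\textbf{Stage 1:}

In Stages 1 - 3 we rescale the weights so that $c\sigma_w^2=2$. Define random functions by $H_0(x)=g^\top\bar x$ and
\begin{equation}\label{eq:rec}
H_{d+1}=\sum_{i=1}^Nw_i\,\phi(H_d^i),
\end{equation}
where $N$ is Poisson$(c)$, the $w_i$ have law $\mathcal P$, the $H_d^i$ are copies of $H_d$, and all are independent. By Lemma \ref{lem:tree}, $H_d$ is the large-width limit of a neuron in layer $d$, and $D_d(x,x')^2=\E[(H_d(x)-H_d(x'))^2]$.

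Let $\mathcal T$ be a Galton-Watson tree with Poisson$(c/2)$ offspring whose edges carry independent copies of $|w|$. For a vertex $u$, let $|u|$ be its generation and $A_u$ the product of the weights between $u$ and the root. Then
\[
Q_n=\sum_{|u|=n}A_u^2
\]
is a martingale of mean one. Suppose that we run \eqref{eq:rec} from a random Lipschitz function $\Phi_0$ on $[0,1]$ with an even law, obtaining $\Phi_n$. Lemma \ref{lem:gates} states that, for almost every $t$,
\begin{equation}\label{eq:jet}
(\Phi_n(t),\Phi_n'(t))\eqd\sum_{|u|=n}A_u\,\big(\Phi_0^u(t),(\Phi_0^u)'(t)\big),
\end{equation}
where the $\Phi_0^u$ are independent copies of $\Phi_0$. The first coordinates agree in law for every $t$. In particular, the second moments of both coordinates do not depend on $n$.

Taking $\Phi_0(t)=H_0(x(t))$ and using Lemma \ref{lem:tree} proves (i). We also obtain $\E[H_d(x)^2]=\|\bar x\|^2$. Applying Cauchy-Schwarz along a straight segment gives $D_d(x,x')\le\|x-x'\|$.

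\medskip
\textbf{Stage 2:}

Let $c\ge c_*$. Put $U_d=H_d(x)/\|\bar x\|$, $V_d=H_d(x')/\|\bar x'\|$ and $\rho_d=\E[U_dV_d]$. Since $(U_d,V_d)$ has an even law,
\[
\rho_{d+1}=2\E[\phi(U_d)\phi(V_d)]=\E[(U_dV_d)_+]=\rho_d+\E[(U_dV_d)_-].
\]
So $\rho_d$ increases to some $\rho_\infty\le1$, and $\E[(U_dV_d)_-]\to0$. We show that $\rho_\infty=1$.

Fix $d$, put $\delta_d=\sqrt{2(\rho_\infty-\rho_d)}$, and restart the recursion from the straight segment $\Phi_0(t)=(1-t)U_d+tV_d$. The endpoints $(\Phi_n(0),\Phi_n(1))$ have the law of $(U_{d+n},V_{d+n})$. With $\Delta=\Phi_n(1)-\Phi_n(0)$, equation \eqref{eq:jet} gives
\[
\int_0^1\E[(\Phi_n'(t)-\Delta)^2]\,dt=2(1-\rho_d)-2(1-\rho_{d+n})\le\delta_d^2 .
\]
Choose a $t$ at which \eqref{eq:jet} holds and the integrand is at most $\delta_d^2$. The endpoints of the tangent line at $t$ are
\[
\tilde U=\Phi_n(t)-t\Phi_n'(t),\qquad\tilde V=\Phi_n(t)+(1-t)\Phi_n'(t).
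\]
The difference $\tilde U-\Phi_n(0)=\int_0^t(\Phi_n'(s)-\Phi_n'(t))\,ds$ has $L^2$ norm at most $2\delta_d$, and so does $\tilde V-\Phi_n(1)$. By \eqref{eq:jet}, $(\tilde U,\tilde V)\eqd\sum_{|u|=n}A_u(U_d^u,V_d^u)$. All four endpoints therefore have unit $L^2$ norm, and
\begin{equation}\label{eq:compare}
\E[(\tilde U\tilde V)_-]\le\E[(U_{d+n}V_{d+n})_-]+4\delta_d .
\end{equation}

Let $\Gamma(\rho)=\E[(G_1G_2)_-]$, where $G_1,G_2$ are standard Gaussians with correlation $\rho$. This function is continuous, and positive for $\rho<1$. Condition on $\mathcal T$ in the sum representing $(\tilde U,\tilde V)$. By Lindeberg's theorem and Fatou's lemma, for every $\eta>0$ there is $\varepsilon>0$ such that
\[
\E[(\tilde U\tilde V)_-\mid\mathcal T]\ge(\Gamma(\rho_d)-\eta)\,Q_n\qquad\text{whenever }\max_{|u|=n}A_u^2\le\varepsilon Q_n .
\]
By Lemma \ref{lem:mart}(c), the complementary event carries a vanishing part of $\E[Q_n]=1$. Letting $n\to\infty$ in \eqref{eq:compare} thus yields $\Gamma(\rho_d)\le4\delta_d$. Letting $d\to\infty$ gives $\Gamma(\rho_\infty)=0$, so $\rho_\infty=1$. This proves the first limit in Definition \ref{def:collapse}.

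For the second, let $s_d=1$ if $c>c_*$ and $s_d=d^{-1/2}$ if $c=c_*$. Put $n=\lfloor d/2\rfloor$ and restart from the straight segment at depth $d-n$. By \eqref{eq:jet} and Lemma \ref{lem:mart}(b),
\[
\E|U_d-V_d|\le\int_0^1\E|\Phi_n'(t)|\,dt\le\E[\sqrt{Q_n}]\,\sqrt{2-2\rho_{d-n}}=o(\sqrt{s_d}).
\]
On the other hand, $U_d\eqd\sqrt{Q_d}\,G_1$ with $G_1$ independent of $\mathcal T$, and $Q_d>0$ exactly when $\mathcal T$ reaches generation $d$. Lemma \ref{lem:mart}(a) therefore gives
\[
\lim_{\eta\to0}\limsup_{d\to\infty}\P(0<|U_d|\le\eta\sqrt{s_d})=0 .
\]
Since $U_dV_d<0$ implies $0<|U_d|\le|U_d-V_d|$, we conclude that $\P(U_dV_d<0)\to0$. With Lemma \ref{lem:tree}, this proves (ii).

\medskip
\textbf{Stage 3:}

The following definitions apply both to the finite network and to the tree generated by \eqref{eq:rec}. Consider a path of neurons $v_0,\dots,v_d$, with $v_j$ in layer $j$, whose weights $w_1,\dots,w_d$ are all positive. Put $A_j=w_1\cdots w_j$, with $A_0=1$. One term of the sum defining $h_{v_j}(x)$ is $w_jz_{v_{j-1}}(x)$. Let $R_j(x)$ be the sum of the absolute values of the other terms, and define the \textit{interference}
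\[
I(x)=\sum_{j=1}^dR_j(x)/A_j .
\]
We call the path \textit{dominant at $x$} if $z_{v_0}(x)>I(x)$. By Lemma \ref{lem:dom}, a dominant path is active along its whole length, and at most one path ending at a given neuron is dominant at $x$. This uniqueness lets us obtain lower bounds from first moments alone.

Let $c<c_*$, and let $x\ne x'$ lie in the unit ball. Define $R_j'$ and $I'$ like $R_j$ and $I$, but with each term replaced by the difference of its values at $x$ and $x'$. For $M>0$, call a positive path from a leaf to the root \textit{good} if
\begin{gather}
z_{v_0}(x)>M,\qquad z_{v_0}(x')>M,\qquad|z_{v_0}(x)-z_{v_0}(x')|\ge2M\|x-x'\|,\label{eq:leaf}\\
I(x)+I(x')+I'/\|x-x'\|\le M.\label{eq:quiet}
\end{gather}
There is at most one good path. It is active at both inputs, so
\[
|H_d(x)-H_d(x')|\ge A_d\big(|z_{v_0}(x)-z_{v_0}(x')|-I'\big)\ge MA_d\|x-x'\| .
\]
Applying the Mecke formula for Poisson processes (\cite[Chapter 4]{lp}) at each level gives
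\[
D_d(x,x')^2\ge M^2\|x-x'\|^2\,\E\Big[\sum_{\text{good paths}}A_d^2\Big]=M^2\|x-x'\|^2\,\P^*(\text{the path is good}).
\]
Under $\P^*$ there is one distinguished path. Its weights are iid with $\E^*[f(w_j)]=\frac c2\E[w^2f(|w|)]$, and its leaf and its side inputs are generated independently in the usual way.

Now $\E^*[\log w_j^2]=\log(c_*/c)>0$. So $A_j$ grows exponentially, and there is $K$ with $\P^*(\sum_{j\ge1}A_j^{-1}\le K)\ge1/2$. By Stage 1, the means of $R_j(x)$, $R_j(x')$ and $R_j'/\|x-x'\|$ are at most $\sqrt2\,c\,\E|w|$. Markov's inequality then gives \eqref{eq:quiet} probability at least $1/4$, for some $M$ depending only on $c$ and $\mathcal P$.

The event \eqref{eq:leaf} is independent of \eqref{eq:quiet}. Let $e$ be the unit vector along $x-x'$, and let $e'$ complete an orthonormal basis of the span of $x$ and $x'$, if a second vector is needed. Then \eqref{eq:leaf} holds if the leaf's weight vector has a component in $[2M,2M+1]$ along $e$ and in $[-1,1]$ along $e'$, and its bias exceeds $3M+2$. The probability of this is bounded below in terms of $M$. This proves (iii).

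\medskip
\textbf{Stage 4:}

The paths used in Stage 3 may be rare, contributing to $D_d$ only through their size. For (iv) we need paths that occur with constant probability, and this calls for a different normalisation.

The function $\Psi(s)=\log(\frac c2\E|w|^s)$ is convex and continuous on $[0,3]$. The quantity $s\Psi'(s)-\Psi(s)$ tends to $-\log(c/2)<0$ as $s\downarrow0$, and equals $\log(c_*/c)>0$ at $s=2$. It therefore vanishes at some $p\in(0,2)$, and we rescale the weights so that $\Psi(p)=\Psi'(p)=0$. Let $S_n$ be the random walk from $0$ with step law
\begin{equation}\label{eq:tilt}
\E[f(S_1)]=\tfrac c2\,\E\big[|w|^pf(p\log|w|)\big].
\end{equation}
It is centred, and $\E[e^{|S_1|/2}]<\infty$. Its step variance $\tau^2$ is positive, because $c_*>2$ implies that $|w|$ is not constant. We may assume that $2<\gamma<3$, and we set
\begin{equation}\label{eq:scales}
\begin{gathered}
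L=\log k,\qquad r=L^{3-\gamma},\qquad\lambda=\frac{\pi^2\tau^2}{2L^2},\qquad T_n=S_n+\lambda n,\\
q(n)=(1+\min(n,L^2))^{-3/2},\qquad b(n)=q(n)e^{-\lambda n}.
\end{gathered}
\end{equation}
Lemma \ref{lem:bulk} will show that a typical neuron in layer $n$ has size $O(b(n)^{1/p})$. We want paths which stay above this level, end close to it, and never grow large enough to disturb the rest of the network. By Lemma \ref{lem:lower}, there is a constant $K$ such that the event
\begin{equation}\label{eq:B}
\mathcal B_d=\Big\{\sum_{j=0}^d\big(b(j)e^{-S_j}\big)^{1/4}\le K,\quad e^{S_d}\le Kb(d),\quad\max_{j\le d}T_j\le L-2r\Big\}
\end{equation}
has probability at least $b(d)/C$ for all large $k$ and all $d\le L^\gamma$.

\begin{claim*}
Let $a_1,\dots,a_\nu\in\R^{n_0+1}$ and $x_1,\dots,x_\nu\in\mathcal X$ satisfy $a_i^\top\bar x_i>0$, and let $0<\eta<1$. There is $\kappa>0$ such that, for all large $k$ and $0\le d\le L^\gamma$, with probability at least $\kappa$ there is $A>0$ for which
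\[
\max_{i\le\nu}\big|A^{-1}\phi(h_i^{(d)}(x))-\phi(a_i^\top\bar x)\big|\le C\eta
\]
outside a set of $\mu$-measure at most $\eta$. Here $C$ does not depend on $\eta$.
\end{claim*}

\textit{Counting paths.} On $\mathcal B_d$ we have $S_d-\log b(d)\in[-4\log K,\log K]$. Restricting $S_d$ to a suitable interval of length $\eta$ gives an event $\mathcal B_d'\subset\mathcal B_d$ of probability at least $\eta b(d)/C$.

A \textit{family} is a choice of $\nu$ disjoint sequences of neurons $v^i_0,\dots,v^i_d$, where $v_j^i$ lies in layer $j$ and $v_d^i$ is the $i$-th neuron of layer $d$. Fix a large $M$. We call a family \textit{planted} if, for every $i$, the weights along the $i$-th sequence are positive, the process $S_j^i=p\log A_j^i$ satisfies $\mathcal B_d'$, and $\|g_{v_0^i}-Ma_i\|\le1$. By \eqref{eq:tilt}, the conditions on the weights of one sequence have probability
\[
k^{-d}\,\E[e^{-S_d};\mathcal B_d']\ge k^{-d}\eta/C .
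\]
There are at least $k^{\nu d}(1-d\nu^2/k)$ families. Hence
\begin{equation}\label{eq:count}
\E[\text{number of planted families}]\ge2\kappa,
\end{equation}
where $\kappa>0$ depends on $M$ and $\eta$, but not on $k$ or $d$.

\textit{Bounding the interference.} Fix a family, and condition on values of its weights and of the $g_{v_0^i}$ for which it is planted. Call the remaining neurons \textit{free}. We show that, uniformly in $x\in\mathcal X$, $d\le L^\gamma$ and the conditioning,
\begin{equation}\label{eq:interference}
\P\Big(\max_iI^i(x)>\sqrt M\Big)\le CM^{-p/8}+o(1)\qquad(k\to\infty),
\end{equation}
where $I^i$ is the interference along the $i$-th path and $C$ does not depend on $M$.

Choose $C_0$, independent of $M\ge1$, such that $z_{v_0^i}(x)+\sqrt M\le C_0M$. Modify the network by capping the output of $v_j^i$ at $C_0MA_j^i$. If all $\nu$ interferences in the modified network are at most $\sqrt M$, then Lemma \ref{lem:dom} and induction on the layer show that no cap has any effect. It is therefore enough to prove \eqref{eq:interference} for the modified network.

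Write the incoming weights of each free neuron $v$ as $\epsilon_v\epsilon_{vu}|W_{vu}|$, with independent uniform signs $\epsilon_v$ and $\epsilon_{vu}$. In layer $0$, write $g_v=\epsilon_v\tilde g_v$. Put $\tilde h_v=\epsilon_vh_v(x)$, and let $\xi_v$ be the indicator that $\epsilon_v=\operatorname{sign}\tilde h_v$, where $\operatorname{sign}0=1$. Then
\[
z_v=\xi_v\Big|\sum_u\epsilon_{vu}|W_{vu}|z_u\Big|,
\]
with $z_v=\xi_v|\tilde g_v^\top\bar x|$ in layer $0$. When all other variables are fixed, the map $(\epsilon_v)\mapsto(\xi_v)$ is a bijection, as one sees layer by layer. So the $\xi_v$ are independent fair coins, independent of those other variables.

Let $\mathcal F$ be generated by these coins and by the magnitudes of the weights entering free neurons. Averaging over the $\epsilon_{vu}$ gives $\E[z_v^2\mid\mathcal F]=\xi_v\sum_uW_{vu}^2\E[z_u^2\mid\mathcal F]$. We iterate this until we reach layer $0$ or a neuron of the family. For a free neuron $v$ in layer $j$, the result is
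\[
\E[z_v^2\mid\mathcal F]\le\|\bar x\|^2Z^\circ(v)+(C_0M)^2\sum_{i\le\nu}\sum_{j'<j}(A_{j'}^i)^2Z^\circ(v_{j'}^i,v).
\]
Here $Z^\circ(u,v)$ is the sum of the squared weight products of the paths from $u$ to $v$ whose interior neurons are free and have coin $1$, and $Z^\circ(v)$ is its sum over $u$ in layer $0$. These sums involve only unconditioned weights. They are stochastically dominated by the sums $Z(u,v)$ and $Z(v)$ of Lemma \ref{lem:bulk}.

Let $\chi(y)=\min(1,y^{p/4})$. Both $\chi(y)$ and $\chi(\sqrt y)$ are increasing, concave and subadditive. For any $B>0$, integrating the tail bound of Lemma \ref{lem:bulk}(a) gives
\[
\E\big[\chi(\sqrt{Z^\circ(v)}/B)\big]\le C\big(b(j)/B^p\big)^{1/4}+e^{-r/2}.
\]
By \eqref{eq:B}, $(A_{j'}^i)^p\le e^{L-2r-\lambda j'}$. So Lemma \ref{lem:bulk}(b) shows that, except with probability $e^{-r/2}$,
\[
(A_{j'}^i)^pZ^\circ(v_{j'}^i,v)^{p/2}\le e^{-r-\lambda j}\le CL^3e^{-r}b(j).
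\]
There are at most $\nu L^3$ such terms, and $e^{-r}$ decays faster than any power of $L$. Jensen's inequality now gives, for $k$ large in terms of $M$ and for all $B>0$,
\begin{equation}\label{eq:free}
\E[\chi(z_v/B)]\le C\big(b(j)/B^p\big)^{1/4}+e^{-r/4}.
\end{equation}

Each side weight entering $v_j^i$ is independent of layer $j-1$ and is nonzero with probability $c/k$. We apply \eqref{eq:free} to the free neurons of that layer, and $\chi\le1$ to the others. Since $b(j-1)\le Cb(j)$,
\[
\E\left[\chi\left(\frac{R_j^i(x)}{\sqrt M\,A_j^i}\right)\right]\le CM^{-p/8}\big(b(j)e^{-S_j^i}\big)^{1/4}+ce^{-r/4}+\frac{c\nu}k .
\]
Summing over $i$ and $j$, and using the first condition in \eqref{eq:B}, proves \eqref{eq:interference}.

\textit{Proof of the Claim.} Take $M$, and then $k$, so large that \eqref{eq:interference} is at most $\eta/(4\nu)$. Call a planted family \textit{successful} if $\max_iI^i\le\sqrt M$ at each of $x_1,\dots,x_\nu$, and also outside a set of $\mu$-measure at most $\eta$. By Markov's inequality and a union bound, a planted family is successful with conditional probability at least $1/2$.

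For large $M$ we have $z_{v_0^i}(x_i)\ge Ma_i^\top\bar x_i-\|\bar x_i\|>\sqrt M$. So the $i$-th path of a successful family is dominant at $x_i$, and there is at most one successful family. By \eqref{eq:count}, one exists with probability at least $\kappa$. Outside its exceptional set, Lemma \ref{lem:dom} gives
\[
\left|\frac{z_{v_d^i}(x)}{MA_d^i}-\phi(a_i^\top\bar x)\right|\le\frac{\sqrt M+\|\bar x\|}M\le\eta
\]
when $M$ is large. The $A_d^i$ agree to within a factor $e^{\eta/p}$, so the Claim holds with $A=MA_d^1$.

\textit{The last layer.} Linear combinations of the functions $\phi(a^\top\bar x)$ are dense in the continuous functions on $\mathcal X$ (\cite{leshno}). By homogeneity, each coordinate of $F$ is within $\varepsilon/2$ of a finite sum of terms $\pm\phi(a_i^\top\bar x)$. We use separate indices $i$ for different coordinates, and discard terms which vanish on $\mathcal X$.

Fix $w_0>0$ in the support of $\mathcal P$. With probability bounded below for large $k$, the first $n_1$ rows of $W^{(d)}$ have disjoint supports and exactly one nonzero entry for each term of the corresponding sum, this entry being within $\eta$ of $\pm w_0$ with the required sign. These rows are independent of layer $d-1$, whose neurons are exchangeable. We may therefore apply the Claim to the neurons that they select. Taking $\eta$ small proves (iv), with scale $w_0A$.
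\end{proof}

To obtain Corollaries \ref{cor:gauss} - \ref{cor:discrete} it remains to compute $c_*$. For a standard Gaussian $G$, differentiating $\E|G|^{2s}=2^s\Gamma(s+\frac12)/\sqrt\pi$ at $s=1$, where $\Gamma$ is now the Gamma function, gives $\E[G^2\log G^2]=2-\gamma_{\mathrm E}-\log2$. For uniform weights, the exponent in $c_*$ is
\[
\int_0^13y^2\log(3y^2)\,dy=\log3-\tfrac23 .
\]
For discrete weights, $w^2/\sigma_w^2=|\mathcal W|\pi_w$, so the exponent is $\log|\mathcal W|+\sum_w\pi_w\log\pi_w$. This vanishes for $\mathcal W=\{-1,1\}$. If one pair of levels is sent to infinity with the others fixed, then $c_*\to|\mathcal W|$.

\section{Conclusion}

Random sparse ReLU networks have two phases which trajectory length cannot distinguish. At and above an explicit fan-in they collapse, as dense networks do. Below it they preserve distances and remain universal approximators at arbitrarily large depth.

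Several questions remain open. The time $(\log k)^3$ is the coalescence scale of related branching systems with $k$ particles (\cite{bbs}), so we expect the exponent $3$ to be optimal, but we have not proved this. Our constants $\kappa$ are not explicit and may be very small. We have also not treated biases beyond the input layer, or the effect of the transition on training.

\begin{thebibliography}{99}\small
\bibitem{aidekon} E. A\"id\'ekon. Convergence in law of the minimum of a branching random walk. \textit{Ann. Probab.} 41, 2013.
\bibitem{as} E. A\"id\'ekon and Z. Shi. The Seneta-Heyde scaling for the branching random walk. \textit{Ann. Probab.} 42, 2014.
\bibitem{bg} J. B\'erard and J.-B. Gou\'er\'e. Brunet-Derrida behavior of branching-selection particle systems on the line. \textit{Comm. Math. Phys.} 298, 2010.
\bibitem{bbs} J. Berestycki, N. Berestycki and J. Schweinsberg. The genealogy of branching Brownian motion with absorption. \textit{Ann. Probab.} 41, 2013.
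\bibitem{biggins} J. D. Biggins. Martingale convergence in the branching random walk. \textit{J. Appl. Probab.} 14, 1977.
\bibitem{bolt} E. Bolthausen. On a functional central limit theorem for random walks conditioned to stay positive. \textit{Ann. Probab.} 4, 1976.
\bibitem{bff} A. Bordino, S. Favaro and S. Fortini. Infinitely wide limits for deep Stable neural networks: sub-linear, linear and super-linear activation functions. arXiv:2304.04008, 2023.
\bibitem{bd} \'E. Brunet and B. Derrida. Shift in the velocity of a front due to a cutoff. \textit{Phys. Rev. E} 56, 1997.
\bibitem{cpv} A. Combette, N. Pustelnik and A. Venaille. Correlation flow in deep neural networks. arXiv:2608.08350, 2026.
\bibitem{cd} J. Cook and B. Derrida. Lyapunov exponents of large, sparse random matrices and the problem of directed polymers with complex random weights. \textit{J. Stat. Phys.} 61, 1990.
\bibitem{des} B. Derrida, M. R. Evans and E. R. Speer. Mean field theory of directed polymers with random complex weights. \textit{Comm. Math. Phys.} 156, 1993.
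\bibitem{hjr} B. Hanin, R. Jeong and D. Rolnick. Deep ReLU networks preserve expected length. arXiv:2102.10492, 2021.
\bibitem{hn} B. Hanin and M. Nica. Products of many large random matrices and gradients in deep neural networks. \textit{Comm. Math. Phys.} 376, 2020.
\bibitem{hdr} S. Hayou, A. Doucet and J. Rousseau. On the impact of the activation function on deep neural networks training. \textit{ICML}, 2019.
\bibitem{hy} S. Hayou and G. Yang. Width and depth limits commute in residual networks. arXiv:2302.00453, 2023.
\bibitem{jn} C. Jakub and M. Nica. Depth degeneracy in neural networks: vanishing angles in fully connected ReLU networks on initialization. \textit{JMLR} 25, 2024.
\bibitem{kozlov} M. V. Kozlov. On the asymptotic behavior of the probability of non-extinction for critical branching processes in a random environment. \textit{Theory Probab. Appl.} 21, 1976.
\bibitem{lp} G. Last and M. Penrose. \textit{Lectures on the Poisson Process}. Cambridge University Press, 2017.
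\bibitem{lee} H. Lee, F. Ayed, P. Jung, J. Lee, H. Yang and F. Caron. Deep neural networks with dependent weights: Gaussian process mixture limit, heavy tails, sparsity and compressibility. arXiv:2205.08187, 2022.
\bibitem{leshno} M. Leshno, V. Lin, A. Pinkus and S. Schocken. Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. \textit{Neural Networks} 6, 1993.
\bibitem{lnr} M. B. Li, M. Nica and D. M. Roy. The neural covariance SDE: shaped infinite depth-and-width networks at initialization. arXiv:2206.02768, 2022.
\bibitem{mp} S. Matzberger and J. Prochno. The information cost of depth in random ReLU networks. arXiv:2612.30696, 2026.
\bibitem{poole} B. Poole, S. Lahiri, M. Raghu, J. Sohl-Dickstein and S. Ganguli. Exponential expressivity in deep neural networks through transient chaos. \textit{NeurIPS}, 2016.
\bibitem{pt} I. Price and J. Tanner. Trajectory growth lower bounds for random sparse deep ReLU networks. arXiv:1911.10651, 2019.
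\bibitem{raghu} M. Raghu, B. Poole, J. Kleinberg, S. Ganguli and J. Sohl-Dickstein. On the expressive power of deep neural networks. \textit{ICML}, 2017.
\end{thebibliography}

\newpage
\appendix
\section{Supporting Lemmas}\label{app:A}

\begin{lemma}[Large-width limit]\label{lem:tree}
Fix $d$ and let $c\sigma_w^2=2$. Two distinct neurons of layer $d$ can be coupled to equal independent copies of $H_d$ with probability tending to one as $k\to\infty$. Moreover, $D_d(x,x')^2=\E[(H_d(x)-H_d(x'))^2]$, and
\[
\lim_{k\to\infty}\E[l(\hat h^{(d)}(x(t)))]=\int_0^1\E\Big[\Big(\frac d{dt}H_d(x(t))\Big)^2\Big]^{1/2}dt .
\]
\end{lemma}
\begin{proof}
Explore the ancestors of the two neurons. Each has a Binomial$(k,c/k)$ number of uniformly chosen parents, so the number of neurons explored is tight. With probability tending to one, no neuron is met twice and the binomial counts agree with Poisson ones. This is the coupling.

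For iid $Y_i\ge0$ and an independent count $N$, we have $\E[(\sum_{i\le N}Y_i)^3]\le\E[N^3]\E[Y_1^3]$. By induction, the Lipschitz constant of a neuron in layer $d$ has a third moment bounded uniformly in $k$. Truncation and Chebyshev's inequality then show that $k^{-1}\sum_i(h_i^{(d)}(x)-h_i^{(d)}(x'))^2$ converges in $L^1$ to the stated mean. The same argument applies to the derivative along the trajectory at almost every $t$, and dominated convergence completes the proof.
\end{proof}

\begin{lemma}[The gates at one point]\label{lem:gates}
For any $c>0$, equation \eqref{eq:jet} holds for almost every $t$, and its first coordinates agree in law for every $t$.
\end{lemma}
\begin{proof}
Put $Y=(\Phi_n(t),\Phi_n'(t))$, which has an even law. The derivative of a Lipschitz function vanishes almost everywhere on its zero set. So by Fubini's theorem, for almost every $t$ it is almost surely true that $Y_1=0$ implies $Y=0$. The value and derivative of $w\phi(\Phi_n)$ at $t$ are then $w\mathbf 1\{Y_1>0\}Y$. As $w$ and $Y$ are independent and even, this has the law of $\xi|w|Y$, with $\xi$ an independent fair coin.

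Discarding the terms of \eqref{eq:rec} with $\xi=0$ leaves a Poisson$(c/2)$ number of them, and induction gives \eqref{eq:jet}. For the first coordinate alone, no $t$ needs to be excluded.
\end{proof}

\begin{lemma}\label{lem:mart}
Let $c>2$, $c\ge c_*$ and $c\sigma_w^2=2$, and let $s_n$ be as in Stage 2.
\begin{enumerate}
\item[(a)] $Q_n/s_n$ converges in probability to a finite limit, which is almost surely positive on the event that $\mathcal T$ is infinite.
\item[(b)] $\E[\sqrt{Q_n}]\le C\sqrt{s_n}$.
\item[(c)] For every $\varepsilon>0$, $\E[Q_n;\max_{|u|=n}A_u^2>\varepsilon Q_n]\to0$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Put $V(u)=-\log A_u^2$. With sums over the first generation, $\E\sum e^{-V}=1$ and $\E\sum Ve^{-V}=\log(c/c_*)$. When the latter is positive, (a) is Biggins' theorem \cite{biggins}, which requires $\E[Q_1\log_+Q_1]<\infty$. When it is zero, (a) is Theorem 1.1 of \cite{as}. That theorem requires $\sum V^2e^{-V}$, $Q_1\log_+^2Q_1$ and $\tilde Q\log_+\tilde Q$ to be integrable, where $\tilde Q=\sum V_+e^{-V}$. All these conditions hold, because $\E|w|^3<\infty$ and $\tilde Q$ is at most the number of children of the root.

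(b) For $c>c_*$ this is Jensen's inequality. Let $c=c_*$, and let $\Sigma_j$ be the random walk whose steps have the law of $\log w_j^2$ under the measure $\P^*$ of Stage 3. It is centred and non-degenerate. For $t\ge1$, Doob's inequality shows that some vertex has $A_u^2>t$ with probability at most $1/t$. Applying Markov's inequality to the paths with no such vertex, and then \eqref{eq:ballot} below, gives
\[
\P(\sqrt n\,Q_n>t)\le\frac1t+\frac{\sqrt n}t\,\P\Big(\max_{j\le n}\Sigma_j\le\log t\Big)\le\frac{C(1+\log t)}t .
\]
Integrating this bound proves (b).

(c) The expectation is at most $\varepsilon^{-1}\E\sum_{|u|=n}A_u^2\mathbf 1\{A_u^2>\varepsilon Q_n\}$. Define $\Sigma_j$ as in (b), now for any $c\ge c_*$. By the Mecke formula, the last expression equals
\[
\varepsilon^{-1}\,\P\Big(1+\sum_{j=1}^ne^{-\Sigma_j}Q^{(j)}<\varepsilon^{-1}\Big).
\]
Here $Q^{(j)}\eqd Q_j$ is the contribution of the side branches $j$ levels above $u$, and the $Q^{(j)}$ are independent of each other and of the walk. The walk either has negative drift or is centred and non-degenerate. In both cases $\Sigma_j\le-\sqrt j$ infinitely often, almost surely. By (a), there is $\eta>0$ with $\P(Q^{(j)}\ge\eta/\sqrt j)\ge\eta$ for all large $j$. The second Borel-Cantelli lemma, applied conditionally on the walk, shows that the series diverges almost surely.
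\end{proof}

\begin{lemma}[Dominant paths]\label{lem:dom}
Along a path with positive weights,
\[
\big|z_{v_j}(x)/A_j-z_{v_0}(x)\big|\le\sum_{i=1}^jR_i(x)/A_i .
\]
If the path is dominant at $x$, then $h_{v_j}(x)>0$ for all $j$, and no other path ending at $v_d$ is dominant at $x$.
\end{lemma}
\begin{proof}
The map $\phi$ is $1$-Lipschitz and fixes $w_jz_{v_{j-1}}\ge0$. So $|z_{v_j}-w_jz_{v_{j-1}}|\le R_j$, and dividing by $A_j$ and summing gives the bound. For a dominant path it follows that
\[
\frac{w_jz_{v_{j-1}}}{A_j}\ge z_{v_0}-\sum_{i<j}\frac{R_i}{A_i}>\frac{R_j}{A_j}.
\]
Thus $h_{v_j}>0$, and the term coming from $v_{j-1}$ is strictly the largest in $h_{v_j}$. This determines $v_{j-1}$ from $v_j$.
\end{proof}

\section{Estimates at finite width}\label{app:B}

We use the notation \eqref{eq:tilt} and \eqref{eq:scales}. Throughout, $k$ is large and $n\le d\le L^\gamma$. Note that $r=o(L)$, $\lambda n=o(L)$ and $n/L^3\le1/r$.

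We need two classical bounds for a centred, non-degenerate walk with a finite third moment. For $x\ge0$ and either sign,
\begin{equation}\label{eq:ballot}
\P\Big(\min_{j\le n}\pm S_j\ge-x\Big)\le\frac{C(1+x)}{\sqrt{n+1}},\qquad\sup_{y}\P(S_n\in[y,y+1])\le\frac C{\sqrt{n+1}} .
\end{equation}
The first is due to \cite{kozlov}, and the second follows from the Berry-Esseen theorem. Both also hold for $T$ when $n\le3L^2$, since then $\lambda n\le C$. We also use that $\P(S_1,\dots,S_n>0)\ge1/(C\sqrt n)$, and that conditionally on this event the rescaled walk converges to the Brownian meander (\cite{kozlov,bolt}).

For longer times we use sine martingales, as is customary for walks in a strip (compare \cite{bbs}). Let $\frac1{2L}\le\omega\le\frac8L$. For small complex $\zeta$,
\[
\log\E[e^{\zeta T_1}]=\lambda\zeta+\tau^2\zeta^2/2+O(|\zeta|^3).
\]
At $\zeta=a+\mathrm i\omega$ with $|a|\le1/L$, the imaginary part is $\omega(\lambda+\tau^2a)+O(L^{-3})$. By the intermediate value theorem it vanishes for some $a=O(L^{-2})$. For this $a$ and any $x_0$, the function $f(x)=e^{ax}\sin(\omega(x+x_0))$ satisfies
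\begin{equation}\label{eq:eigen}
\E[f(x+T_1)]=e^{-\theta}f(x),\qquad\theta=\tau^2\omega^2/2+O(L^{-3}).
\end{equation}
The same construction applies to $-T$.

\begin{lemma}[Upper bounds in a strip]\label{lem:upper}
Let $L/2\le\ell\le3L$ and $x,y\in[0,\ell]$. For either sign,
\begin{align}
\P(x\pm T_j\in[0,\ell]\ \forall j\le n)&\le C(1+x)\,q(n)^{1/3}e^{-\lambda n}\,e^{C|\ell-L|/r},\label{eq:U1}\\
\P(\pm T_j\in[0,\ell]\ \forall j\le n,\ \pm T_n\in[y,y+1])&\le C(1+y)\,q(n)e^{-\lambda n}\,e^{C|\ell-L|/r}.\label{eq:U2}
\end{align}
\end{lemma}
\begin{proof}
We treat the plus sign, the other being identical. For $n\le3L^2$, \eqref{eq:U1} follows from \eqref{eq:ballot}. Otherwise use \eqref{eq:eigen} with $\omega=\pi/(\ell+2r)$ and $x_0=r$. Then $f\ge0$ on $[-r,\ell+r]$, and
\[
\frac{1+\min(x,\ell-x)}{CL}\le f(x)\le C\qquad(0\le x\le\ell).
\]
Only a jump larger than $r$ can reach negative values of $f$, so
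\[
\E\big[f(x+T_1);\,x+T_1\in[0,\ell]\big]\le e^{-\theta}f(x)+Ce^{-r/4}\le e^{-\theta+L^{-3}}f(x).
\]
By \eqref{eq:ballot}, the walk survives its first $\lfloor L^2\rfloor$ steps with probability at most $C(1+x)/L$. From a position $x'$, it survives its last $\lfloor L^2\rfloor$ steps with probability at most $Cf(x')$. We apply the one-step inequality to the steps in between. Since $n|\theta-\lambda|\le C+C|\ell-L|/r$, this gives \eqref{eq:U1}.

For \eqref{eq:U2} we may take $n\ge3$. Put $m=\lfloor\min(n/3,L^2)\rfloor$, and apply \eqref{eq:U1} to the first $n-2m$ increments. The last $m$ increments, read backwards, form a walk which must stay above $-y-1$. This has probability at most $C(1+y)/\sqrt m$. Given both blocks, the sum of the other $m$ increments must lie in a unit interval, which has probability at most $C/\sqrt m$. Finally, $1/m\le Cq(n)^{2/3}$.
\end{proof}

\begin{lemma}[A matching lower bound]\label{lem:lower}
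There is a constant $K$ for which the event \eqref{eq:B} satisfies $\P(\mathcal B_n)\ge b(n)/C$.
\end{lemma}
\begin{proof}
For bounded $n$ it suffices to take $K$ large, so we assume that $n$ is large. Let $\Lambda\ge12$ be a constant chosen below, and put
\[
m=\big\lfloor\min\big(n/4,\,(L/(4\Lambda))^2\big)\big\rfloor,\qquad J=[\Lambda\sqrt m,(\Lambda+1)\sqrt m].
\]
Then $m$ is of order $q(n)^{-2/3}$. We divide the increments into blocks of lengths $m$, $n-3m$, $m$ and $m$.

\textit{Blocks 1 and 4.} In block 1 we require that $0\le S_j\le2\Lambda\sqrt m$ for $j\le m$, that $T_m\in J$, and that $\sum_{j\le m}e^{-S_j/4}\le K_1$. By convergence to the meander, the first two conditions have probability at least $1/(C\sqrt m)$. Splitting into three blocks as in the last proof, \eqref{eq:ballot} gives $\P(\min_{i\le j}S_i\ge0,\ S_j\in[y,y+1])\le C(1+y)(j+1)^{-3/2}$. Hence
\[
\E\Big[\sum_{j\le m}e^{-S_j/4};\ \min_{j\le m}S_j\ge0\Big]\le\sum_{j=0}^m\sum_{y=0}^\infty\frac{Ce^{-y/4}(1+y)^2}{(j+1)^{3/2}(m-j+1)^{1/2}}\le\frac C{\sqrt m}.
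\]
For large $K_1$, the third condition therefore removes at most half of the probability. In block 4 we impose the same conditions on the reversed walk $S_{n-j}-S_n$, with $T_{n-m}-T_n\in J$. This also has probability at least $1/(C\sqrt m)$.

\textit{Block 2.} We require that $T$ stays in $[\min(\sqrt m,r),L-2r]$ and ends in $J$. We show that this has probability at least $e^{-\lambda n}/C$ from any starting point in $J$. If $n\le3L^2$, the block has length of order $m$, and the bound follows from Donsker's theorem.

If $n>3L^2$, then $m$ is of order $L^2$ and $J\subset[L/5,L/3]$. Use \eqref{eq:eigen} with $\ell=L-3r$, $\omega=\pi/\ell$ and $x_0=-r$. Then $f\ge0$ on the strip $[r,L-2r]$, and $f\le0$ on the adjacent intervals of length $\ell$. For $x$ in the strip,
\[
\E\big[f(x+T_1);\,x+T_1\in[r,L-2r]\big]\ge e^{-\theta}f(x)-Ce^{-\ell/4}.
\]
We have $\theta n\le\lambda n+C=o(L)$, and $f\ge1/C$ on $J$. So after $n-4m$ steps, the expectation of $f$ on the event of survival is at least $e^{-\lambda n}/C$. By \eqref{eq:U1}, the probability of survival is at most $Ce^{-\lambda n}$. Since $f$ is bounded, it follows that with probability at least $e^{-\lambda n}/C$ the walk survives and ends at distance at least $L/C$ from both edges. By Donsker's theorem, it then moves into $J$ during the remaining $m$ steps, without leaving the strip, with probability at least $1/C$.

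\textit{Block 3.} Given the other blocks, we require that $T_n-\log q(n)\in[0,K_2]$, and that the partial sums of the increments of $S$ in this block stay within $\Lambda\sqrt m/2$ of zero. Both $T_{n-2m}$ and $T_{n-m}-T_n$ lie in $J$, and $|\log q(n)|=O(\log m)$. So the first condition asks that the sum of the block lie in a given interval of length $K_2$ inside $[-3\sqrt m,3\sqrt m]$. For a large constant $K_2$, the Berry-Esseen theorem gives this probability at least $K_2/(C_1\sqrt m)$.

Suppose that the first condition holds and the second fails. Then the first half of the block, or the reversed second half, has a partial sum exceeding $\Lambda\sqrt m/4$ in absolute value. Apply Kolmogorov's inequality to that half and \eqref{eq:ballot} to the other. The probability is at most $C_2K_2/(\Lambda^2\sqrt m)$. As $C_1$ and $C_2$ do not depend on $\Lambda$, a large $\Lambda$ leaves probability at least $1/(C\sqrt m)$.

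Together, the four requirements have probability at least $m^{-3/2}e^{-\lambda n}/C\ge b(n)/C$. They imply $e^{S_n}\le e^{K_2}b(n)$. They also imply $T_j\le L-2r$ for all $j$, because $\Lambda\sqrt m\le L/4$. It remains to bound the sum in \eqref{eq:B}, whose terms are $(q(j)e^{-T_j})^{1/4}$. Block 1 contributes at most $K_1$. Block 4 contributes at most $CK_1$, since there $q(j)\le Cq(n)\le Ce^{T_n}$. The middle blocks contribute at most $ne^{-\min(\sqrt m,r)/4}\le C$.
\end{proof}

For the final lemma, attach an independent fair coin to every neuron of an unconditioned network of depth $d$. A path $\pi$ through consecutive layers is \textit{open} if its weights are nonzero and its interior neurons have coin $1$. Let $|\pi|$ be the absolute value of the product of its weights. Let $Z(u,v)=\sum|\pi|^2$, summed over open paths from $u$ to $v$, and let $Z(v)$ be the sum of $Z(u,v)$ over $u$ in layer $0$. For $v$ in layer $0$ this means $Z(v)=1$.

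\begin{lemma}[Size of the background signal]\label{lem:bulk}\leavevmode
\begin{enumerate}
\item[(a)] If $v$ lies in layer $n$ and $t>0$, then $\P\big(Z(v)^{p/2}>t\,b(n)\big)\le Ct^{-1/2}+e^{-r/2}$.
\item[(b)] If $v$ lies $n\ge1$ layers after $u$, then $\P\big(Z(u,v)^{p/2}>e^{-L+r-\lambda n}\big)\le e^{-r/2}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Define the \textit{gain} of a path $\pi$ with $n$ edges to be $p\log|\pi|+\lambda n$. Consider the open paths with $n\ge1$ edges and one prescribed endpoint, and let $f\ge0$ be a function of their partial gains, read from either end. There are $k^n$ possible paths, each open with probability $2(c/2k)^n$. So \eqref{eq:tilt} gives
\begin{equation}\label{eq:m21}
\E\Big[\sum_\pi f(\pi)\Big]=2e^{\lambda n}\,\E\big[e^{-T_n}f(T_1,\dots,T_n)\big].
\end{equation}
If both endpoints are prescribed, the right side is divided by $k=e^L$.

Let $\mathcal G$ be the event that no open path has gain above $L+r$. The partial gains of a shortest offending path lie in $[0,L+r]$ until its last edge, since otherwise a proper subpath would also offend. We sum \eqref{eq:m21} over the $kd$ possible last neurons and the $d$ possible lengths, and use \eqref{eq:U1}. This gives $\P(\mathcal G^c)\le Cd^2e^{-r}$, which is at most $e^{-r/2}$ for large $k$.

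(a) We may assume that $t\ge1$. Since $\E[Z(v)^{p/2}]\le2$ by \eqref{eq:m21}, we may also assume that $n\ge6$. Put $m=\lfloor\min(n/3,L^2)\rfloor$, and fix $1<\beta<\min(2/p,3/\gamma)$. As $\beta<3/2$ and $n\le L^\gamma$,
\begin{equation}\label{eq:summable}
n\,q(n)^{1/\beta}\le\sum_{i=0}^nq(i)^{1/\beta}\le C .
\end{equation}
For a path ending at $v$, let $V_i$ be minus the gain of its last $i$ edges. Since $p\beta\le2$, the event in (a) implies that
\begin{equation}\label{eq:beta}
\sum_\pi e^{-\beta V_n}>(tq(n))^\beta,
\end{equation}
where the sum is over open paths from layer $0$ to $v$.

Applying \eqref{eq:m21} at the first passage time shows that some open path ending at $v$ has $|\pi|^p>t$ with probability at most $2/t$. We exclude this event and $\mathcal G^c$. Cut each path in \eqref{eq:beta} at the first $j\in[m,n]$ at which $V$ attains its minimum over $[m,n]$. The upper part $\pi_1$, consisting of the last $j$ edges, satisfies
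\begin{equation}\label{eq:top}
V_i\ge-\log t-C\quad(i\le m),\qquad0\le V_i-V_j\le L+r\quad(m\le i\le j).
\end{equation}
The lower part, described by $V_i'=V_{j+i}-V_j$, satisfies
\begin{equation}\label{eq:bottom}
0\le V_i'\le V_{n-j}'+L+r\quad(i\le n-j).
\end{equation}

Let $Y(\pi_1)$ be the sum of $e^{-\beta V'_{n-j}}$ over all open paths from layer $0$ to the first neuron of $\pi_1$ which satisfy \eqref{eq:bottom}. It is independent of the weights and interior coins of $\pi_1$. We apply \eqref{eq:m21}, split according to $V'_{n-j}\in[y,y+1)$, and use \eqref{eq:U2} for $y\le L$. This gives
\[
\E[Y(\pi_1)]\le Cq(n-j)\sum_{0\le y\le L}(1+y)e^{-(\beta-1)y+Cy/r}+2e^{\lambda n-(\beta-1)L}\le Cq(n-j).
\]
If \eqref{eq:beta} holds outside the excluded events, then
\[
\sum_{j=m}^n\sum_{\pi_1}\min\big(1,\,Y(\pi_1)(tq(n)e^{V_j})^{-\beta}\big)\ge1,
\]
where $\pi_1$ ranges over the open paths with $j$ edges which end at $v$ and satisfy \eqref{eq:top}. By Jensen's inequality and \eqref{eq:m21}, with $V=-T$, the left side has mean at most
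\begin{equation}\label{eq:mean}
2\sum_{j=m}^ne^{\lambda j}\,\E\Big[e^{V_j}\min\big(1,(B_je^{-V_j})^\beta\big);\ \eqref{eq:top}\Big],\qquad B_j=\frac{Cq(n-j)^{1/\beta}}{t\,q(n)} .
\end{equation}

For any $y\in\R$, the probability that \eqref{eq:top} holds and $V_j\in[y,y+1]$ is at most
\[
\frac{C(1+\log t)}m\;q(j-m)^{1/3}e^{-\lambda j}.
\]
To see this, apply \eqref{eq:U1} to the increments after time $m$, read backwards. Then apply the first bound in \eqref{eq:ballot} to the first $\lfloor m/2\rfloor$ increments, and the second bound to those that remain.

Since $\beta>1$, the suprema of $e^y\min(1,(B_je^{-y})^\beta)$ over consecutive unit intervals sum to at most $CB_j$. As $1/m\le Cq(n)^{2/3}$, the quantity \eqref{eq:mean} is at most
\[
\frac{C(1+\log t)}{t\,q(n)^{1/3}}\sum_{j=m}^nq(j-m)^{1/3}q(n-j)^{1/\beta}.
\]
By \eqref{eq:summable}, the terms with $j-m\ge n/3$ sum to at most $Cq(n)^{1/3}$. The others have $n-j\ge n/3$, so they sum to at most $Cq(n)^{1/\beta}\,n\,q(n)^{1/3}\le Cq(n)^{1/3}$. The probability in (a) is therefore at most $C(1+\log t)/t+\P(\mathcal G^c)$, as required.

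(b) Let $\mathcal G'$ be the event that no open path starting at $u$ or ending at $v$ has gain above $r$. On $\mathcal G$, the partial gains of a shortest offending path, read from $u$ or from $v$ respectively, lie in $[-L,r]$ until the last edge. So \eqref{eq:m21} and \eqref{eq:U1} give $\P(\mathcal G\setminus\mathcal G')\le CdLe^{-r}$.

Now take $\beta=2/p>1$. The event in (b) says that $\sum_\pi e^{\beta(\mathrm{gain}(\pi)+L-r)}>1$, summed over open paths from $u$ to $v$. On $\mathcal G'$, the partial gains of each such path lie in $[\mathrm{gain}(\pi)-r,r]$. The probability that this event and $\mathcal G'$ both occur is therefore at most
\[
2e^{\lambda n-L}\,\E\Big[e^{-T_n}\min\big(1,e^{\beta(T_n+L-r)}\big);\ T_j\in[T_n-r,r]\ \forall j\le n\Big].
\]
Put $X=(r-L-T_n)_+$. The integrand is at most $e^{L-r-(\beta-1)X}$, and the walk is confined to $[-L-X,r]$. Splitting according to $X\in[y,y+1)$ and using \eqref{eq:U1} gives the bound
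\[
CLe^{-r}\sum_{0\le y\le L}e^{-(\beta-1)y+Cy/r}+2e^{-r}e^{\lambda n-(\beta-1)L}\le CLe^{-r}.
\]
The total probability is at most $C(d^2+dL)e^{-r}$, which is below $e^{-r/2}$ for large $k$.
\end{proof}

\end{document}
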